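# Checkpointing heterogeneous chains without persistency: optimal time with (1+ε) times the memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers back-propagation through a heterogeneous chain of $L$ stages under a memory limit $M$. Beaumont, Eyraud-Dubois, Herrmann, Joly and Shilova gave dynamic programs for persistent, and later for weakly persistent, sequences of operations. We remove these structural restrictions. For every $\varepsilon\in(0,1]$, we compute in time $(2/\varepsilon)^{O(1/\varepsilon)}L^{O(1)}$ a sequence that uses memory at most $(1+\varepsilon)M$ and is at least as fast as **every** valid sequence with memory $M$. For integer sizes, the same algorithm gives the exact optimum. It does so in time polynomial in $L$ and $M$ when each forward operation needs a bounded number of memory units.

We also prove that the general problem is strongly NP-hard, so that no algorithm polynomial in $L$ and $M$ is exact unless P = NP. Under the Exponential Time Hypothesis, our dependence on $\varepsilon$ is optimal up to a logarithmic factor in the exponent.

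## 1 Introduction

Back-propagation reads the activations of a network in the reverse of the order in which they are produced. When they do not all fit in memory, some must be discarded and computed again. Beaumont et al. [1] model this trade-off for chains whose stages have arbitrary durations, sizes and memory overheads. Their main theorem is a recursion, evaluated in time $O(L^3M)$, for the best *persistent* sequence, in which a checkpoint is kept until the backward phase uses it. They show that persistency can cost time, and the journal version [2] relaxes it.

These recursions treat memory as a stack: the beginning of the chain is left alone as long as a later checkpoint is held. This is itself a restriction, because the gradient in memory changes size during the backward phase. A layer with a large workspace may have to be recomputed early, while the gradient is small. Section 4.1 gives an example with five stages.

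Our main contribution, Theorem 1 in Section 4.4, is an algorithm whose guarantee holds against all valid sequences of the model recalled in Section 3. It loses nothing in time and at most a factor $1+\varepsilon$ in memory, and the degree of its polynomial running time is independent of $\varepsilon$. It rests on a replacement for persistency, proved in Sections 4.2 and 4.3. Earlier recursions execute each subproblem in one piece. We show that, with $\varepsilon M$ additional memory, $O(1/\varepsilon)$ pieces always suffice.

Our second contribution, in Section 5, shows that some relaxation of this kind is necessary. Unless P = NP, the guarantee cannot be obtained in time polynomial in $L$ and $1/\varepsilon$. Under the Exponential Time Hypothesis (ETH), it cannot be obtained in time $2^{o(1/\varepsilon)}L^{O(1)}$.

These results are theoretical. The polynomial in Theorem 1 has a large degree, and we report no experiments.

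## 2 Related Work

Checkpointing originates in Automatic Differentiation, where optimal schedules are known when all checkpoints have the same size [3]. Gruslys et al. [4] gave a recursion for heterogeneous sizes. Beaumont et al. [1] added the possibility of keeping the full record of a stage long before its backward operation. For more general graphs, Checkmate [5] relies on integer programming, and Rockmate [6] combines it with the recursion of [1].

The closest work is [2]. It proves NP-hardness and gives a dynamic program based on *weak persistence*, presented as computing an optimal sequence. As we recall it, this program lets a checkpoint be replaced by a later one but keeps the stack discipline. We did not have the full text at hand and make no claim about its exact hypotheses. None of our proofs uses it. Independently of this description, Theorem 2 excludes any exact pseudo-polynomial algorithm for the model of [1], unless P = NP.

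Several of our tools come from problems in which the set of operations is fixed.

- Cutting a memory profile at its valleys is due to Liu [7]. See [8, 9] for related techniques on other graphs.
- Bounding the alternations between a subproblem and its complement is in the spirit of the dealternation lemma of Bojańczyk and Pilipczuk [10].
- Geometric rounding on a decomposition of logarithmic depth follows Lampis [11].
- Our reduction passes through unsplittable flow on a path, whose strong NP-hardness is known [12].

In our setting, the set of operations must be optimized together with their order.

## 3 Modeling and Problem Formulation

### 3.1 Model for Back-propagation

We use the notation of [1] and write $n=L+1\ge2$ for the number of stages, including the loss. A *copy of level $\ell$* is either a *plain* activation $a^\ell$, of size $\omega_a^\ell$, or a *record* $\bar a^\ell$, of size $\omega_{\bar a}^\ell\ge\omega_a^\ell$. The gradient $\delta^\ell$ has size $\omega_\delta^\ell$. All parameters are nonnegative. Initially, memory contains $a^0$ and $\delta^n$.

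- A *forward operation* $F^\ell$ reads a copy of level $\ell-1$ and creates a copy of level $\ell$, of either kind. It takes time $u_f^\ell$. Its memory usage is the size of everything present, including the new copy, plus an overhead $o_f^\ell$.
- The *backward operation* $B^\ell$ reads a record of level $\ell$ and a copy of level $\ell-1$, called its *input*. It replaces $\delta^\ell$ by $\delta^{\ell-1}$ and takes time $u_b^\ell$. Its memory usage is the size of everything present when it starts, plus $o_b^\ell$. Any space charged for the new gradient is included in $o_b^\ell$.

Each copy is discarded, at no cost, after its last read. A sequence is *valid* if every operation finds what it reads and the last operation is $B^1$. The operations $B^n,\dots,B^1$ then occur once each, in this order. For $M>0$, let $\mathrm{OPT}(M)$ be the least time of a valid sequence whose operations all use memory at most $M$, or $\infty$ if there is none. We also set

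$$\Lambda=\min\Big\{M,\ \max_\ell\big(\omega_a^{\ell-1}+\omega_{\bar a}^\ell+o_f^\ell\big)\Big\}.$$

### 3.2 Relation with Earlier Models

The model of [1] has three forward operations. The operation $F^\ell_\varnothing$ creates a plain copy and discards its input, $F^\ell_{ck}$ creates a plain copy and keeps its input, and $F^\ell_{all}$ creates a record and keeps its input. Every sequence that is valid there is valid here.

Our definition also allows the input of a record to be discarded and rebuilt later, which autograd tools usually do not. We call a sequence *attached* if, for each $\ell$, the input of $B^\ell$ is the very copy from which its record was computed. We prove our results both for all valid sequences and for attached sequences. In the attached case, the algorithm outputs only operations of [1].

A sequence is *stack-like* if no $F^\ell$ is executed while a copy of level greater than $\ell$ is in memory. The recursion of [1] produces attached, stack-like sequences.

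## 4 Checkpointing Algorithm

We first show that stack-like sequences are not sufficient. We then put an optimal sequence in a normal form, bound how much its parts interleave, and derive the dynamic program.

### 4.1 Limits of the Stack Discipline

Consider the following chain, with $\omega_a^0=\omega_\delta^0=0$ and $M=13$. All times are zero except $u_f^2=1$. Each gradient has the size of its activation, as is the case in practice.

| $\ell$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\omega_a^\ell=\omega_\delta^\ell$ | 1 | 2 | 3 | 0 | 0 |
| $\omega_{\bar a}^\ell$ | 1 | 2 | 5 | 3 | 0 |
| $o_f^\ell$ | 10 | 0 | 0 | 0 | 0 |
| $o_b^\ell$ | 0 | 1 | 2 | 6 | 11 |

The sequence

$$F^1_{ck}F^2_\varnothing F^3_{ck}F^4_\varnothing F^5_{all}B^5\ \ F^1_{all}F^3_\varnothing F^4_{all}B^4\ \ F^2_{all}F^3_{all}B^3B^2B^1$$

has time 2 and peak memory 13. We claim that every stack-like sequence with memory below 14 has time at least 3.

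During $B^4$ there is no room for a copy of level 2. Hence $F^2$ is executed between $B^4$ and $B^3$. In that period $F^1$ would need memory 14, so a copy of level 1 is present during $B^4$.

The operation $F^2$ is also executed before $B^5$. Suppose it is not executed between $B^5$ and $B^4$. The copies present during $B^5$ have total size at most 2. The input of $B^4$ must therefore be computed from a copy of level 2 held during $B^5$, and no copy of level 1 is held then. Thus $F^1$ is executed between $B^5$ and $B^4$. Throughout that period a copy of level 2 or 3 is in memory, so the sequence is not stack-like.

### 4.2 Structure of Optimal Sequences

Assume $\mathrm{OPT}(M)<\infty$. Call a sequence *minimal* if it is optimal for memory $M$ and has the fewest operations among such sequences. Deleting operations never increases time. So no modification of a minimal sequence can delete operations while preserving validity and the memory limit. In the attached case, optimality and minimality refer to attached sequences, and we check that our modifications stay in that class.

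**Lemma 1.** *Some minimal sequence has the following properties.*

*(a) Every copy is read, and every forward operation of stage at least $\ell$ precedes $B^\ell$.*

*(b) Each level $\ell\ge1$ has exactly one record, which is the last copy created at that level.*

*(c) At each level, all reads of a copy precede all reads of the copies created after it.*

*Proof.* Take any minimal sequence. The creation of an unread copy could be deleted. Hence a chain of reads leads from any forward operation of stage at least $\ell$ to some $B^t$ with $t\ge\ell$, which gives (a). Make plain every record of level $\ell$ other than the one used by $B^\ell$.

Suppose a plain copy is created while another copy of its level is in memory. We could delete its creation and redirect its reads to the older copy. This costs no memory: an older record stays until its backward operation anyway, and an older plain copy takes the place of the deleted one. Thus (b) holds, and the plain copies of a level have disjoint lifetimes.

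Finally, redirect to the record of level $\ell$ every forward read of level $\ell$ made after its creation. If some forward operation then reads this record, let $B^{\ell+1}$ take it as input too. Memory does not increase, and (c) follows.

All these changes preserve attachedness. For the last one, this is because the record of level $\ell+1$ is created by the last forward read of level $\ell$. ∎

Fix such a sequence. We associate with it an ordered tree. The root is the initial copy, and the children of a copy are its reads, from left to right in time order. A forward operation, its read and the copy it creates are one and the same node. Each $B^\ell$ contributes two leaves, $R_\ell$ for the read of its record and $I_\ell$ for the read of its input.

By (c) and induction on depth, the nodes of each depth appear from left to right in time order. At depth $\ell$ they are the copies of level $\ell$, then $I_\ell$, then $R_{\ell-1}$, whenever these exist. So the leaves appear in the order

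$$R_n,\ I_n,\ R_{n-1},\ I_{n-1},\ \dots,\ R_1,\ I_1,\tag{1}$$

with nonincreasing depths. Each depth has at most $2n$ nodes, so there are at most $2n^2$ forward operations.

For a node $v$ other than the root, we use the following notation.

- $\operatorname{pred}(v)$ is the sibling immediately to its left if there is one, and its parent otherwise.
- $\operatorname{due}(v)$ is the backward operation of the leftmost leaf in the subtree of $v$. We compare backward operations by execution order, so that $\operatorname{due}$ is nondecreasing along the preorder of the tree.
- The *branch* $X_v$ is the union of the subtrees of $v$ and of its siblings to the right. It is an interval of the preorder, and it consists of $v$ and its descendants under $\operatorname{pred}$. When a branch is viewed as a set of operations, $B^\ell$ is represented by $I_\ell$.

An order of the operations is *admissible* if the backward operations keep their order and each forward operation $v$ comes after $\operatorname{pred}(v)$ and before $\operatorname{due}(v)$. The original order is admissible. In every admissible order, each copy has the same reads in the same order. The sequence therefore stays valid, and stays attached if it was. Moreover, the *gain* of an operation, meaning the net change in stored data that it causes, is the same in all admissible orders.

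A *run* is a maximal path $v_1,\dots,v_k$ of forward operations in which $v_{j+1}$ is the only read of $v_j$. The runs partition the forward operations. The copy $v_0$ read by $v_1$ has at least two reads, by maximality or because it is the root. For $j\ge1$, let $s_j$ be the size of the copy $v_j$. Let $s_0$ be the size of $v_0$ if $v_1$ is its last read, and $0$ otherwise. The gain of $v_j$ is then $s_j-s_{j-1}$.

**Lemma 2.** *In each run, either $s_j\ge s_0$ for all $j$, or $k=1$ and $v_1$ is executed after $\operatorname{due}(\operatorname{pred}(v_1))$.*

*Proof.* Let $j$ be the least index with $s_j<s_0$. Then $v_1$ is the last read of $v_0$, and the previous read $p=\operatorname{pred}(v_1)$ is a forward operation.

*Case 1: $j\ge2$, or $v_j$ is plain.* By (1), the subtree of $p$ contains a copy $c$ of the same level as $v_j$. It is created before $v_j$, so it is plain. Delete $v_1,\dots,v_j$, give $c$ the kind of $v_j$, and redirect the reads of $v_j$ to $c$.

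The memory usage of $p$ is unchanged, since the copy created by $p$ keeps its kind. After $p$, and until the former position of $v_j$, we save one of $v_0,\dots,v_{j-1}$, of size at least $s_0$, and pay at most $s_j$ for $c$. Afterwards $c$ replaces $v_j$. This contradicts minimality.

In an attached sequence, a record is never created by the last read of a copy. So $v_j$ is plain, Case 1 applies, and the modification preserves attachedness.

*Case 2: $j=1$ and $v_1$ is a record.* Then $k=1$. Suppose that $v_1$ precedes $\operatorname{due}(p)$. Let $S$ be the set of forward operations in the subtree of $p$. Before $v_1$, the copies created by $S$ are read only by $S$.

Consider the moments between operations, from just before $p$ to just before $v_1$. At such a moment $\tau$, let $O(\tau)$ be the size of the stored data other than $v_0$ and the copies created by $S$. Choose $\tau^*$ minimizing $O$. Postpone to $\tau^*$, in their original order, the operations of $S$ that precede it. Let $p$ create the record, discard $v_0$ after $p$, and delete $v_1$, redirecting its reads to this record.

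If $p$ has stage $\ell$, it now uses $O(\tau^*)+s_0+s_1+o_f^\ell$, which is at most the former usage of $v_1$. The other postponed operations see no larger value of $O$. From $p$ to the former position of $v_1$, the record replaces the larger copy $v_0$. No other memory usage increases. This contradicts minimality. ∎

We call a run with $k=1$ and $s_1<s_0$ a *drop*. Cut every other run at all indices $i$ such that $s_i\le s_j$ for all $j\ge i$. These indices include $k$ and, by Lemma 2, also $0$. For consecutive cut indices $i<i'$, the operations $v_{i+1},\dots,v_{i'}$ form a *move*. By the choice of the cuts,

$$s_i\le s_{i'}\le s_j\qquad(i<j\le i').\tag{2}$$

Moves thus have nonnegative total gain, while drops have negative gain. A move is an interval of the preorder, and its operations share the same value of $\operatorname{due}$.

**Lemma 3.** *There is an admissible order with memory at most $M$ in which the operations of each move are consecutive.*

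*Proof.* If $v_j$ has stage $\ell$, call $s_{j-1}+s_j+o_f^\ell$ its *height*. This is the part of its memory usage that is due to its own run. In each move, choose an operation of maximum height as *anchor*.

We claim that if a move starts with $v_1$, and $u$ is a forward operation making the next read of $v_0$, then the anchor precedes $u$. Suppose instead that $u$ precedes the anchor $v_{j+1}$, where $j\ge1$. Follow a path from $u$ down to a leaf. That leaf is executed no earlier than $\operatorname{due}(v_{j+1})$, so some copy $c$ of the path is in memory during $v_{j+1}$.

The path lies to the right of the run, and the copies of each level are created from left to right. Hence $c$ has the level of some $v_i$ with $1\le i\le j$. Delete $v_1,\dots,v_i$, and execute $v_{i+1},\dots,v_{j+1}$ consecutively at the position of the anchor, starting from $c$. None of these operations uses more memory than the anchor did, and no other usage increases. In an attached sequence none of $v_1,\dots,v_{j+1}$ creates a record, so attachedness is preserved. This contradicts minimality and proves the claim.

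Now gather all moves simultaneously, each at the position of its anchor. Every operation stays before its due operation. Let $v$ be a drop or the first operation of a move. Then $\operatorname{pred}(v)$ is the root, a drop, the last operation of a move, or a left sibling, which is the case covered by the claim. In each case $v$ still follows $\operatorname{pred}(v)$, so the order is admissible.

At any position, a move that was in progress contributed $s_j-s_i$ to the stored data. It now contributes $0$ or $s_{i'}-s_i$, which is no more by (2). Hence anchors, drops and backward operations use no more memory than before. The other operations of a move use no more than its anchor. ∎

### 4.3 Bounding the Interleaving

A *block* of a set of operations is a maximal group of its elements that are consecutive in the sequence.

**Proposition 1.** *Let $\eta>0$ and $d=\lfloor\Lambda/\eta\rfloor$. There is an admissible order with memory at most $M+\eta$ in which every branch has at most $3d+5$ blocks.*

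*Proof.* The order of Lemma 3 is a list of *units*: moves, drops and backward operations. Let *gap* $\tau$ be the moment just before the $\tau$-th unit, and let $m(\tau)\le M$ be the size of the data stored at that moment. Define the *class* of the gap by

$$\varphi(\tau)=\min\big\{d,\ \lfloor(M-m(\tau))/\eta\rfloor\big\}.$$

For a move $\mu$, let $\tau_\mu$ be the gap just after it. For a drop $\mu$, let $\tau_\mu$ be the gap just before it. In both cases, write its peak memory usage as $m(\tau_\mu)+e_\mu$, and let $h_\mu=\varphi(\tau_\mu)$. We have $e_\mu\le\Lambda$ and $e_\mu\le M-m(\tau_\mu)$, so $e_\mu<(h_\mu+1)\eta$. Therefore

$$\varphi(\tau)\ge h_\mu\quad\Longrightarrow\quad m(\tau)+e_\mu<M+\eta.\tag{3}$$

*The new order.* We assign a gap $\operatorname{slot}(\mu)$ to each drop and each move.

- A drop $\mu$ receives the first gap after $\operatorname{due}(\operatorname{pred}(\mu))$ whose class is at least $h_\mu$. By Lemma 2, $\operatorname{slot}(\mu)\le\tau_\mu$.
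- Moves are treated in reverse order. Call a move $\nu$ a *successor* of $\mu$ if its first operation has its $\operatorname{pred}$ in $\mu$. The move $\mu$ receives the last gap of class at least $h_\mu$ that is before $\operatorname{due}(\mu)$ and not after the slot of any successor. By induction the gap $\tau_\mu$ qualifies, so $\operatorname{slot}(\mu)\ge\tau_\mu$.

For $\tau=1,2,\dots$, execute in preorder the units with slot $\tau$, and then execute the original $\tau$-th unit if it is a backward operation.

This order is admissible. Every forward operation stays before its due operation, and a move precedes its successors. A drop follows its $\operatorname{pred}$, because it follows the due operation of that $\operatorname{pred}$. Finally, a drop that preceded a move still does.

*Memory.* Consider a moment between units while $\tau$ is processed. Every move executed so far was executed before gap $\tau$ in the old order. Every drop executed before gap $\tau$ in the old order has been executed. The same backward operations have been executed in both orders. By the signs of the gains, the stored data have size at most $m(\tau)$.

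A backward operation thus uses no more memory than before. The peak of a move exceeds the data stored just after it by $e_\mu$, and the peak of a drop exceeds the data stored just before it by $e_\mu$. By (3), the memory usage is at most $M+\eta$.

*Few slots are used.* For each backward operation $b$, we prove two facts.

(i) The moves $\mu$ with $\operatorname{due}(\mu)\ge b$ that are placed before $b$ use at most $d+1$ slots.

(ii) The drops $\mu$ with $\operatorname{due}(\operatorname{pred}(\mu))\le b$ that are placed after $b$ use at most $d+1$ slots.

For (ii), each such slot is the first gap after $b$ of class at least $h$, for some $h\in\{0,\dots,d\}$.

For (i), we show by reverse induction that every gap after $\operatorname{slot}(\mu)$ and before $\operatorname{due}(\mu)$ has a smaller class than $\operatorname{slot}(\mu)$. Let $\tau'$ be the last gap that is before $\operatorname{due}(\mu)$ and not after the slot of any successor. The gaps in $(\operatorname{slot}(\mu),\tau']$ have class below $h_\mu$, as required. In particular, $\varphi(\tau')\le\varphi(\operatorname{slot}(\mu))$. If further gaps precede $\operatorname{due}(\mu)$, then $\tau'$ is the slot of a successor $\nu$. Since $\operatorname{due}(\nu)\ge\operatorname{due}(\mu)$, these gaps have class below $\varphi(\tau')$ by induction. Distinct slots in (i) therefore have distinct classes.

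*Blocks.* Let $b$ and $b'$ be the backward operations of the first and last leaves of a branch $X_v$. No operation of $X_v$ comes after $b'$.

A drop of $X_v$ other than $v$ has its $\operatorname{pred}$ in $X_v$, so it comes after $b$. By (i), the operations of $X_v$ before $b$ thus lie in at most $d+2$ slots. They are consecutive within each slot, since $X_v$ is an interval of the preorder.

Now let $u\notin X_v$ be executed strictly between $b$ and $b'$. By (1), it is a forward operation. It follows $X_v$ in preorder, since otherwise $\operatorname{due}(u)\le b$. Hence $\operatorname{due}(u)\ge b'$. If $u$ belongs to a move, it is covered by (i) applied to $b'$. If $u$ is a drop, then $\operatorname{pred}(u)\notin X_v$ and $\operatorname{due}(\operatorname{pred}(u))<b'$. So $\operatorname{pred}(u)$ precedes $X_v$ in preorder, and $u$ is covered by (ii) applied to $b$.

These operations $u$ therefore lie in at most $2d+2$ slots, and they form a final part of each. From $b$ to $b'$ the branch has at most $2d+3$ blocks, for a total of at most $3d+5$. ∎

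### 4.4 The Dynamic Program

We first write the operations as $O(n)$ *rules* that consume and produce items. For $x\in\{a^{\ell-1},\bar a^{\ell-1}\}$ and $y\in\{a^\ell,\bar a^\ell\}$, the rules are

$$\begin{array}{ll}
\text{start:}&\star\to a^0,\delta^n\\
\text{forward:}&x\to x,y\qquad\qquad a^{\ell-1}\to y\\
\text{backward:}&\delta^\ell,\bar a^\ell,a^{\ell-1}\to\delta^{\ell-1}\qquad\qquad \delta^\ell,\bar a^\ell,\bar a^{\ell-1}\to\delta^{\ell-1},\bar a^{\ell-1}.
\end{array}$$

There is no item $\bar a^0$, and the output $\delta^0$ is omitted. The *own memory* of a rule is the size of what it consumes, plus its overhead, plus the size of $y$ for a forward rule. The start rule has zero time and zero own memory.

For the attached case, remove the rule $a^{\ell-1}\to\bar a^\ell$. Then replace $a^{\ell-1}$ by a new item $\hat a^{\ell-1}$ of the same size in two places: on the right of $a^{\ell-1}\to a^{\ell-1},\bar a^\ell$, and on the left of the first backward rule.

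**Fragments.** A *fragment* is a list of rule applications, together with *links*. A link joins a produced item to a later consumed item of the same name, and has the size of that item. Each occurrence of an item is in at most one link, and is *open* if it is in none. The *load* of an operation is its own memory plus the sizes of the links passing strictly over it.

A fragment is *complete* if its only open item is a single $\star$. Erasing the start from a complete fragment gives a valid sequence whose memory usages are the loads. With the modified rules this sequence is attached, because each level has one record and only $B^\ell$ can consume $\hat a^{\ell-1}$.

**Signatures.** Given $\varepsilon\in(0,1]$, set

$$\eta=\frac{\varepsilon M}4,\qquad d=\Big\lfloor\frac\Lambda\eta\Big\rfloor,\qquad \kappa=15d+75,\qquad N=3n^2,$$

$$D=2\lceil\log_{6/5}N\rceil,\qquad \gamma=\frac{\eta}{2N},\qquad\rho=1+\frac{\varepsilon}{8(D+1)}.$$

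To *round* a number is to raise it to the least $\gamma\rho^j$, with $j\ge0$ an integer, that is not smaller. Let $G$ be the set of numbers of this form that are at most $(1+\varepsilon)M$.

A *signature* is a list of at most $\kappa$ *segments*. Each segment is either anonymous or a *port*. A port is labeled by a rule and a nonempty set of its items, declared open. There are at most 25 open items in total. Each segment, and each gap between consecutive segments, carries a number of $G$.

A signature *describes* a fragment if the fragment can be cut into corresponding segments so that:

- each port is a single operation with the indicated rule and open items, and no other item is open;
- the number of a segment bounds the loads of its operations;
- the number of a gap bounds the total size of the links across it.

We write $(\sigma_1,\sigma_2)\to\sigma$ if the signature $\sigma$ can be obtained as follows.

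1. Interleave the two lists of segments.
2. Add links, each from an open produced item of one list to a later open consumed item of the same name in the other. Use each item at most once.
3. To the number of each segment, add the number of the gap of the other list in which it lies, and the sizes of the new links passing over it. Give each new gap the sum of the numbers of the two old gaps containing it, plus the sizes of the new links across it. Positions before or after a whole list count as gaps with number $0$.
4. Make anonymous the ports with no open item left. Fuse some groups of consecutive anonymous segments, giving each group the maximum of its segment numbers.
5. Round all numbers.

Let $C_0(\sigma)$ be the least time of a rule for which $\sigma$ is the one-port signature with all items open and the rounded own memory as its number. Let $C_0(\sigma)=\infty$ if there is no such rule. For $1\le j\le D$, let

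$$C_j(\sigma)=\min\Big\{C_{j-1}(\sigma),\ \min_{(\sigma_1,\sigma_2)\to\sigma}\big(C_{j-1}(\sigma_1)+C_{j-1}(\sigma_2)\big)\Big\}.\tag{4}$$

Let $C^*$ be the minimum of $C_D(\sigma)$ over the signatures whose only open item is a single $\star$.

**Theorem 1.** *For every chain, every $M>0$ and every $\varepsilon\in(0,1]$,*

$$\mathrm{OPT}\big((1+\varepsilon)M\big)\ \le\ C^*\ \le\ \mathrm{OPT}(M).$$

*The value $C^*$ and, if it is finite, a valid sequence of time $C^*$ and memory at most $(1+\varepsilon)M$ can be computed with*

$$\Big(\frac{2\log_2 n}{\varepsilon}\Big)^{O(1+\Lambda/(\varepsilon M))}n^{O(1)}\ \le\ \Big(\frac2\varepsilon\Big)^{O(1/\varepsilon)}n^{O(1)}$$

*arithmetic operations, where all implied constants are absolute. With the modified rules, the same holds within the class of attached sequences.*

*Proof.* **Soundness.** Suppose that $\sigma_1$ and $\sigma_2$ describe two fragments and that $(\sigma_1,\sigma_2)\to\sigma$. Apply steps 1 and 2 to the fragments. A new link has its ends at ports, so it passes over all operations of a segment or over none. Step 3 thus accounts for every link, and $\sigma$ describes the combined fragment.

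By induction, each finite $C_j(\sigma)$ is the time of a fragment with at most $2^j$ operations that is described by $\sigma$. All numbers of $G$ are at most $(1+\varepsilon)M$, which gives the left inequality and the required sequence.

**Decomposing an optimal sequence.** Assume $\mathrm{OPT}(M)<\infty$. Take the sequence of Proposition 1 and prefix it with the start operation, which plays the role of the root. Link each copy from its creator to its first reader and from each reader to the next. Link the gradients in the same way. This gives a complete fragment with at most $N$ operations, time $\mathrm{OPT}(M)$ and loads at most $M+\eta$. In the attached case it follows the modified rules, by Lemma 1(b).

The relation $\operatorname{pred}$ defines a tree $\mathcal P$ of maximum degree 3 on the operations. Its proper rooted subtrees are the branches. At most five links cross the boundary of a branch $X_v$:

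- the link from $\operatorname{pred}(v)$ to $v$;
- at most two gradient links, since the backward operations of $X_v$ are consecutive;
- at most two links from some $\operatorname{pred}(R_\ell)$ to $B^\ell$. Such a link crosses only when exactly one of $R_\ell,I_\ell$ is in $X_v$, and the leaves of $X_v$ form an interval of (1).

A *cluster* is a connected subset of $\mathcal P$ with at most four edges of $\mathcal P$ leaving it. We split $\mathcal P$ recursively into clusters, removing one edge at a time.

If a cluster has $s\ge2$ vertices and at most three leaving edges, remove the edge from a centroid to its largest component. Both parts are clusters with at most $(2s+1)/3\le5s/6$ vertices.

If it has four leaving edges, the smallest subtree containing them has two branching vertices. Remove an edge between these vertices. Both parts then have three leaving edges.

The recursion therefore reaches single operations within depth $D$.

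A cluster is a rooted subtree of $\mathcal P$ minus at most four branches. So it has at most $5(3d+5)$ blocks, and the fragment it induces has at most 25 open items. Cut this fragment into its blocks, and isolate each operation with an open item as a port. This gives at most $\kappa$ segments.

Call *exact values* the maximum loads of these segments and the total link sizes across their gaps, all measured in the induced fragment. They are at most $M+\eta$. Every segment is consecutive in the whole sequence. Hence steps 1 to 4 can produce the segments and exact values of a cluster from those of its two parts.

**Rounding.** Perform these combinations with step 5 included. We claim that, for a cluster with $s$ operations and height $j$ in the recursion, an exact value $z$ is represented by a number at most

$$\rho^{\,j+1}\big(z+(2s-1)\gamma\big).$$

Rounding sends $t$ to at most $\rho t+\gamma$, which gives the claim for $s=1$. In a combination, each sum contains at most one number from each part. After the maxima of step 4, the number is thus at most $\rho^{\,j}(z+(2s-2)\gamma)$. One more rounding gives the claim.

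Since $\rho^{D+1}\le e^{\varepsilon/8}\le1+\varepsilon/4$, all numbers are at most

$$(1+\varepsilon/4)(M+2\eta)\le(1+\varepsilon)M.$$

They all belong to $G$, so (4) considers each of these combinations. Hence $C^*\le\mathrm{OPT}(M)$.

**Running time.** We have $|G|=O(D\varepsilon^{-1}\log(N/\varepsilon))$. There are at most $(\kappa n)^{O(1)}|G|^{2\kappa}$ signatures, and two of them can be combined in $2^{O(\kappa)}$ ways. The output has at most $2^D=n^{O(1)}$ operations. This gives the first bound.

For the second, use $\Lambda\le M$ and $(\log_2 n)^k\le k^{2k}+O(n)$. The latter follows by separating the cases $\log_2n\le k^2$ and $\log_2n>k^2$. ∎

The theorem establishes the correctness of the following procedure.

> **Algorithm 1.** Input: a chain, $M$ and $\varepsilon$.
>
> 1. Initialize $C_0$, and compute $C_1,\dots,C_D$ by (4), storing a minimizing combination for each entry.
> 2. If $C^*=\infty$, report that memory $M$ is infeasible.
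> 3. Otherwise, expand the stored combinations from a signature attaining $C^*$ and return the resulting sequence.

**Corollary 1.** *If $M$ and all sizes and overheads are integers, an optimal valid sequence with memory at most $M$ can be computed with $(2M\log_2n)^{O(1+\Lambda)}n^{O(1)}$ arithmetic operations.*

*Proof.* Take $\varepsilon=1/(2M)$. An integer memory usage of at most $M+1/2$ is at most $M$. ∎

When the limit $M$ may not be exceeded, one can also run Algorithm 1 with $M/(1+\varepsilon)$ and keep the better of its output and that of [1]. The result respects $M$, is never slower than the sequence of [1], and has time at most $\mathrm{OPT}(M/(1+\varepsilon))$.

## 5 Lower Bounds

We use ETH in the form given by the sparsification lemma [13]: 3-SAT cannot be solved in time $2^{o(s)}$, where $s$ is the total number of variables and clauses.

**Theorem 2.** *Deciding whether $\mathrm{OPT}(M)\le T$ is NP-hard even when all data are polynomially bounded integers. Under ETH, it cannot be done in time $2^{o(n+M)}$. The same holds for attached sequences, and for sequences using only the operations of [1].*

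*Proof.* **Exact cover.** We are given nonempty sets $S_1,\dots,S_r$ with union $\{1,\dots,q\}$, and we ask whether some of them partition this union. The standard reduction from 3-SAT has $\sum_j|S_j|=O(s)$. It uses one element per variable, per clause and per occurrence of a literal. For each variable and truth value, one set contains the variable and the occurrences made false. Each occurrence also gives a singleton, and a pair with its clause.

**Intervals.** Let $P=r+q$. We define $K$ *tasks*, each with an interval $[\alpha_i,\beta_i]\subseteq[1,P]$ and a demand $\lambda_i$.

- For each $j$, one task has interval $[1,j]$ and demand $|S_j|$.
- For each $j$ and each $e\in S_j$, one task has interval $[j+1,r+e]$ and demand 1.

The capacities are $c_p=q$ for $p\le r$, and $c_{r+e}=q-e+1$ for $1\le e\le q+1$. A selection of tasks is *saturating* if, for each $p$, the selected tasks containing $p$ have total demand $c_p$.

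In a saturating selection, comparing positions $j$ and $j+1$ shows that the tasks of $S_j$ are all selected or all rejected. Comparing $r+e$ and $r+e+1$ shows that $e$ lies in exactly one selected set. Conversely, the tasks of an exact cover are saturating. So a saturating selection exists if and only if an exact cover does.

**The chain.** Let $\pi_i=\lambda_i(\beta_i-\alpha_i+1)$ and $\Pi=\sum_i\pi_i$. Let $V=1+\sum_i(\lambda_i+2)$ and $M=4V$. For $1\le p\le P+1$, set

$$\theta_p=c_p+2\,|\{i:\alpha_i\le p\}|+\sum_{i:\ \beta_i<p}\lambda_i.$$

The capacity falls by at most one at each step, and only where some task ends. Hence $1\le\theta_1\le\dots\le\theta_{P+1}=V-1$.

The chain has three consecutive stages $x_i,y_i,z_i$ for each task, followed by two final stages, so that $n=3K+2$.

| stage | $\omega_a$ | $\omega_{\bar a}$ | $u_f$ | $o_f$ | $o_b$ |
|---|---|---|---|---|---|
| $x_i$ | 1 | $\lambda_i$ | $\pi_i$ | $M-\theta_{\beta_i+1}$ | $V$ |
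| $y_i$ | 1 | $V$ | $\Pi+1$ | 0 | $V$ |
| $z_i$ | 0 | 1 | 0 | $M-\theta_{\alpha_i}$ | $2V$ |
| $n-1$ | 0 | 0 | 0 | 0 | $V$ |
| $n$ | 0 | 0 | 0 | 0 | $M$ |

The input $a^0$ and the gradients $\delta^n,\delta^{n-1}$ have size 0. All other gradients have size $V$, and all backward times are 0. Both $n$ and $M$ are $O(s)$. The target time is

$$T=3K(\Pi+1)+3\Pi-\sum_pc_p.$$

**From a saturating selection to a sequence.** Execute $F^{x_i}_{ck}F^{y_i}_\varnothing F^{z_i}_\varnothing$ for $i=1,\dots,K$, and then $F^{n-1}_{all}F^n_{all}B^n$. Only data of size 0 remain, including the input of every stage $x_i$. Then perform the following round for $p=1,\dots,P+1$.

- For each selected $i$ with $\alpha_i=p$, execute $F^{x_i}_{all}F^{y_i}_{ck}F^{z_i}_{all}$.
- For each rejected $i$ with $\alpha_i=p$, execute $F^{x_i}_{ck}F^{y_i}_\varnothing F^{z_i}_{all}$.
- For each rejected $i$ with $\beta_i=p-1$, execute $F^{x_i}_{all}$.

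The data have size $\theta_p$ at the end of round $p$ and no larger size during it. All overheads in this round are at most $M-\theta_p$, so the limit is respected.

Finally, execute $B^{n-1}$, and then $B^{z_i}F^{y_i}_{all}B^{y_i}B^{x_i}$ for $i=K,\dots,1$. These operations use less than $4V$.

Each $F^{y_i}$ is executed three times. Each $F^{x_i}$ is executed twice if $i$ is selected, and three times otherwise. The selected $\pi_i$ sum to $\sum_pc_p$, so the time is $T$. The sequence is attached and uses only operations of [1].

**From a sequence to a saturating selection.** Take any valid sequence with memory at most $M$ and time at most $T$. Every stage is executed before $B^n$, and no copy of positive size is present during $B^n$. After $B^{n-1}$ the gradient has size $V>\theta_{P+1}$, so no $F^{x_i}$ or $F^{z_i}$ can be executed. The records used by $B^{x_i}$ and $B^{z_i}$ are therefore created between $B^n$ and $B^{n-1}$, and $F^{y_i}$ is executed in that period too.

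A record of $y_i$ cannot be present during $B^{z_i}$, since $V+V+1+2V>M$. So $F^{y_i}$ is executed again after $B^{z_i}$. Thus each $F^{y_i}$ occurs at least three times, and each $F^{x_i}$ at least twice. A fourth execution of some $F^{y_i}$ would bring the time to at least $3K(\Pi+1)+3\Pi+1>T$. It follows that the copy of $y_i$ from which the record of $z_i$ is computed is also the input of $B^{z_i}$, and stays in memory until then.

Select $i$ if $F^{x_i}$ occurs exactly twice. For such an $i$, the record of $x_i$ is created before that of $z_i$.

Fix $p\le P$. Among the records of $z_i$ with $\alpha_i\le p$ and of $x_i$ with $\beta_i<p$, consider the one created last. The overhead of its creation is at least $M-\theta_p$. During that operation, memory contains:

- all these records;
- the inputs of those $z_i$;
- the record of $x_i$ for each selected task containing $p$.

By the definition of $\theta_p$, the selected demand at $p$ is at most $c_p$.

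Summed over $p$, the selected demand equals the sum of the selected $\pi_i$. Since the time is at most $T$, this sum is at least $\sum_pc_p$. The selection is therefore saturating. ∎

On these instances, the guarantee of Theorem 1 with $\varepsilon=1/(2M)$ gives the exact optimum. This yields the following.

**Corollary 2.** *The guarantee of Theorem 1 cannot be achieved in time polynomial in the input size and $1/\varepsilon$, unless P = NP. Under ETH, it cannot be achieved in time $2^{o(1/\varepsilon)}$ times a polynomial in the input size.*

The sequence built from a saturating selection keeps each checkpoint until its backward operation. So persistency alone does not make the problem tractable. The optimality theorem of [1] should be read as concerning sequences that are also stack-like, which its proof assumes implicitly.

## 6 Conclusion

We have shown that the optimal time over all checkpointing sequences of a heterogeneous chain can be matched in polynomial time, with any fixed relative increase in memory. The exact problem is strongly NP-hard, and under ETH the dependence of our algorithm on the memory increase is optimal up to a logarithmic factor in the exponent.

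Three questions remain open. The first is whether that logarithmic factor can be removed. The second concerns chains with $\omega_\delta^\ell=\omega_a^\ell$: Theorem 1 and the example of Section 4.1 cover them, but our reduction does not, so an exact pseudo-polynomial algorithm may exist for them. The third is whether sequences with two or three blocks per branch can be optimized fast enough for practical use.
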